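# Momentum-Net without trajectory assumptions: Exact convergence thresholds and provable acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum-Net reconstructs images by alternating a learned refiner, an extrapolation step, and one majorized projected gradient step. Its convergence theorem assumes an inequality along the very trajectory whose convergence is in question. This paper removes that assumption and determines what must replace it. For convex data-fits and nonexpansive refiners, the whole sequence converges on every solvable problem if and only if the relaxation parameter is at most an explicit function of the momentum and the majorizer. The analysis also covers nonconvex data-fits, expansive refiners, iteration-wise refiners, and slowly varying majorization matrices of arbitrary structure. For scalar majorizers, and for general majorizers with momentum close to one, it gives the exact admissible Lipschitz constant of the refiner in closed form. Beyond each threshold, a linear example keeps rotating forever. Finally, we give a parameter rule that preserves the fixed-points and reduces the dependence on the condition number to its square root. No convergent choice of constant parameters improves this order.

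## 1 Introduction

Iterative neural networks (INNs) solve inverse problems by placing a trained image refiner inside a model-based image reconstruction (MBIR) algorithm. Momentum-Net, introduced by Chun, Huang, Lim, and Fessler [1], adds momentum to this scheme and replaces inner solvers by a single majorized step. A trained refiner is generally neither a gradient nor a proximal mapping, so there is no objective function for the iteration to decrease. This paper asks when momentum is nevertheless safe, and how much speed it then provides.

### 1.1 Notation

We work in $\mathbb R^N$ and write iteration numbers as subscripts. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For symmetric $A\succeq0$, we write $\langle u,u'\rangle_A=\langle u,Au'\rangle$ and $\|u\|_A^2=\langle u,u\rangle_A$. The normal cone of a convex set $\mathcal X$ at $x$ is $N_{\mathcal X}(x)$. Numbers with the prefix "A" refer to the appendices.

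### 1.2 From trajectory conditions to parameter conditions

Given a data-fit $f$, a feasible set $\mathcal X$, and a refined image $z$, the MBIR cost is
$$F(x;z)=f(x)+\tfrac\gamma2\|x-z\|^2,\qquad x\in\mathcal X .$$
The main theorem of [1, §2.4.3] states that limit points of Momentum-Net are critical points and fixed-points. It assumes that consecutive refiners are jointly nonexpansive up to a summable slack, that the majorizers are fixed or diagonal, and that the iterates satisfy
$$\|z_{i+1}-x_i\|^2\le\|z_i-x_i\|^2+\Delta_i,\qquad \textstyle\sum_i\Delta_i<\infty. \tag{1}$$
Whole sequence convergence is obtained there when, in addition, the iterates are bounded and the solutions are isolated.

Condition (1) supplies the descent inequality on which the proof rests. It cannot be verified from the parameters or from a finite run. We replace it by conditions that can be checked beforehand.

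### 1.3 Challenges in existing analyses: Convergence

Without momentum, convergence is known for nonexpansive denoisers [2] and for denoisers with a Lipschitz residual [3]. With momentum, guarantees are available for linear denoisers [4] and for denoisers that come from a potential [5].

Monotone operator theory needs no potential, but it restricts the momentum $\beta$. The a priori conditions of [6], [7] require $\beta<1/3$. Relaxed schemes allow larger $\beta$ by shrinking the relaxation like $(1-\beta)^2$ [8]. The scheme of [9] evaluates its forward operator at the nonextrapolated point, as Momentum-Net does with its refiner, but also assumes a summability condition on the trajectory. These results do not use the fact that the data-fit term is a gradient.

The closest work separates the gradient from the remaining operator. Attouch and Maingé [10] proved convergence of $\ddot x+\gamma\dot x+\nabla f(x)+B(x)=0$ for convex $f$ and $\lambda$-cocoercive $B$ when $\lambda\gamma^2>1$. Adly, Attouch, and Vo [11] gave sufficient conditions for related algorithms with Newton-type damping. These works do not cover Momentum-Net. To our knowledge, no exact convergence region was known for it, or for a projected Nesterov step coupled to a general Lipschitz refiner.

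### 1.4 Challenges in existing analyses: Acceleration

The speed of Momentum-Net is documented in [1] by experiments, and no rate is proved. Accelerated methods for the sum of a gradient and a monotone operator exist [12], [13], but they are different algorithms. It remains to decide whether Momentum-Net itself accelerates.

### 1.5 Contributions and organization of the paper

§2 proves the conclusion of the main theorem of [1] for bounded iterates without (1). It adds whole sequence convergence without boundedness or isolation assumptions, and shows that the parameter conditions are necessary. §3 derives an accelerated parameter rule and a matching lower bound. §4 states what remains open. All proofs are in the appendices.

## 2 Momentum-Net: Where momentum meets non-gradient refiners

### 2.1 Architecture

We study the algorithm of [1] without modification.

**Algorithm 1 (Momentum-Net).** Fix $\gamma>0$, $\rho\in(0,1)$, and $x_0=x_{-1}$. For $i\ge0$, perform
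$$
\begin{aligned}
&\textit{Image refining:}&& z_{i+1}=(1-\rho)x_i+\rho\,\mathcal R_i(x_i),\\
&\textit{Extrapolation:}&& \acute x_i=x_i+E_i(x_i-x_{i-1}),\\
&\textit{MBIR:}&& x_{i+1}=\operatorname*{argmin}_{x\in\mathcal X}\ \langle\nabla F(\acute x_i;z_{i+1}),x\rangle+\tfrac12\|x-\acute x_i\|_{M_i}^2 .
\end{aligned}
$$

Here $\mathcal R_i$ is the refiner, $M_i\succ0$ is the (scaled) majorization matrix, and $E_i$ is the extrapolation matrix. For convex $F$, the design in [1] is
$$E_i=\delta^2m_i\,M_i^{-1/2}M_{i-1}^{1/2},\qquad m_i=1-O(1/i),\qquad \delta<1. \tag{2}$$

### 2.2 Relations to previous works

Our proofs use several known tools.

- We test the iteration against a combination of position and velocity, as in [10] and [14].
- We combine interpolation inequalities for smooth convex functions [15] at consecutive points, as in the multiplier method of [16], [17].
- We use rotations to prove divergence, as in [10], and a limiting-equation form of the invariance principle [18] to handle drifting refiners.

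The main new ingredient is Lemma A.2. Unlike the usual descent inequality, it loses nothing on the critical rotation, and this makes the thresholds exact. Exactness is not automatic: for the asymptotic rate of Nesterov's method, quadratic examples can miss the worst case [19].

### 2.3 Convergence analysis

#### 2.3.1 Preliminaries

**Definition 1 (Equilibria).** For a refiner $\mathcal R$, let $\mathcal Z(\mathcal R)$ be the set of $p\in\mathcal X$ such that
$$\langle\nabla f(p)+\gamma\rho\,(p-\mathcal R(p)),\,x-p\rangle\ge0,\qquad\forall x\in\mathcal X. \tag{3}$$

With $\bar z=(1-\rho)p+\rho\mathcal R(p)$, (3) is the critical point condition $\langle\nabla F(p;\bar z),x-p\rangle\ge0$. It also holds exactly when a step of Algorithm 1 with refiner $\mathcal R$ leaves $(p,p)$ unchanged. Thus membership in $\mathcal Z$ expresses both conclusions of the theorem in [1].

A problem class is described by a lower curvature bound $\sigma$ for $f$, a Lipschitz bound $q\ge0$ for the refiners, a limiting momentum $\beta\in[0,1]$, and a spectral interval $[h_-,h_+]\subset[0,\infty)$. Put
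$$g=\gamma+\sigma,\qquad a=\gamma\rho+\sigma,\qquad b=\gamma\rho q,$$
so that $g-a=\gamma(1-\rho)>0$. We take $a>0$ throughout. Define
$$K(h)=\beta h,\qquad D(h)=g+(1-\beta)h,\qquad S(h)=g+(1+\beta)h,\qquad a_*=\min_{h\in[h_-,h_+]}\frac{D(h)^2}{S(h)} .$$
We write $K_+,D_+,S_+$ for the values at $h_+$.

**Definition 2 (Stable parameters).** We distinguish two regimes.

- *Regime I:* $a\le a_*$. Set $b_*=a$. The parameters are *stable* if $b\le b_*$.
- *Regime II:* $a>a_*$, and either $h_-=h_+$ or $(1-\beta)h_+\le\gamma(1-\rho)$. Define $b_*>0$ by
$$b_*^2=a^2-\frac{(aS_+-D_+^2)^2}{S_+^2-D_+^2}. \tag{4}$$
The parameters are *stable* if $b<b_*$.

§A.3 and §A.7 show that (4) is well defined and lies in $(0,a^2)$. Every parameter choice with a fixed scalar majorizer ($h_-=h_+$) belongs to one of the two regimes. So does every choice with $\beta$ sufficiently close to one, which corresponds to the default $\delta\approx1$ of [1].

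#### 2.3.2 Assumptions

- *Assumption 1)* $\mathcal X$ is nonempty, closed, and convex. The data-fit $f$ is differentiable, and $f-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma>-\gamma\rho$.
- *Assumption 2)* $M_i=gI+H_i$, where $H_i$ is symmetric with eigenvalues in $[h_-,h_+]$. The function $\frac12\|\cdot\|_{M_i}^2-F(\cdot\,;z)$ is convex, and $\|M_{i+1}-M_i\|\to0$.
- *Assumption 3)* $E_i\to\beta I$.
- *Assumption 4)* $\{\mathcal R_i(0)\}$ is bounded, and for some $\epsilon_i\to0$,
$$\|\mathcal R_{i+1}(u)-\mathcal R_i(u')\|\le q\|u-u'\|+\epsilon_i(1+\|u\|+\|u'\|),\qquad\forall u,u'.$$

Assumption 1 permits nonconvex $f$. Its bound on $\sigma$ cannot be dropped: if $a\le0<q$, then $f=\frac\sigma2\|\cdot\|^2$ and $\mathcal R=qI$ give a linear recursion with a characteristic root larger than one.

The convexity in Assumption 2 follows from the $M$-Lipschitz continuity of $\nabla F$ assumed in [1], by the Cauchy–Schwarz inequality. Under Assumption 2, design (2) satisfies Assumption 3 with $\beta=\delta^2$. The paired nonexpansiveness of [1] implies the inequality in Assumption 4 with $q=1$, and we do not require $\epsilon_i$ to be summable.

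#### 2.3.3 Main convergence results

We begin with the increments.

**Proposition 3 (Vanishing increments).** *Let Assumptions 1–4 hold with stable parameters. If $\{x_i\}$ is bounded, for example because $\mathcal X$ is bounded, then $x_{i+1}-x_i\to0$ and $z_{i+1}-z_i\to0$.*

*Proof.* See §A.5.

**Theorem 4 (Convergence without a trajectory condition).** *Let Assumptions 1–4 hold with stable parameters.*

*(a) Suppose that $\{x_i\}$ is bounded and $x_{i_j}\to\bar x$. Then $\{\mathcal R_{i_j}\}$ has a locally uniformly convergent subsequence, and $\bar x\in\mathcal Z(\bar{\mathcal R})$ for every such limit $\bar{\mathcal R}$.*

*For (b) and (c), do not assume boundedness. Suppose instead that $M_i\to M$ and that $\|\mathcal R_i(u)-\mathcal R(u)\|\le\epsilon_i'(1+\|u\|)$ for all $u$, with $\epsilon_i'\to0$. Put $\eta_i=\|M_i-M\|+\|E_i-\beta I\|$.*

*(b) Let $b=b_*$, $\mathcal Z(\mathcal R)\ne\emptyset$, and $\sum_i\epsilon_i'<\infty$. Suppose $\sum_i\eta_i^2<\infty$ if $a<a_*$, and $\sum_i\eta_i<\infty$ if $a=a_*$. Then $\{x_i\}$ converges to a point of $\mathcal Z(\mathcal R)$.*

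*(c) Let $b<b_*$. Then $\mathcal Z(\mathcal R)$ is a single point $p$, and $x_i\to p$. If $\epsilon_i'$ decays geometrically, so does $\|x_i-p\|$.*

*Proof.* See §A.6.

For a fixed majorizer, design (2) has $\eta_i=O(1/i)$. It is therefore covered by (c), and by (b) when $a<a_*$. The next theorem shows that the stability condition cannot be weakened, even for statement (a).

**Theorem 5 (The thresholds are exact).** *Suppose that the parameters are not stable, and that they lie in Regime I or II or satisfy $b\ge a$. Then there is a problem in $\mathbb R^4$ with quadratic $f$, a subspace $\mathcal X$, a fixed linear refiner, a fixed diagonal majorizer, and $E_i=\beta I$, with the following properties. Assumptions 1–4 hold with $\epsilon_i=0$, and $\mathcal Z(\mathcal R)=\{0\}$. For every $x_0\in\mathcal X\setminus\{0\}$, both $\|x_i\|$ and $\|x_{i+1}-x_i\|$ tend to finite positive limits. In particular, the iterates are bounded and no limit point is an equilibrium.*

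*Proof.* See §A.7.

For convex data-fits and nonexpansive refiners, the two theorems give a complete answer.

**Corollary 6 (Whole sequence convergence).** *Fix $\gamma>0$, $L\ge0$, $\rho\in(0,1)$, $\beta\in[0,1]$, and put $\kappa=L/\gamma$. Consider all problems with convex $f$, closed convex $\mathcal X$, a fixed nonexpansive refiner with $\mathcal Z(\mathcal R)\neq\emptyset$, and a fixed majorizer $M\preceq(\gamma+L)I$. Algorithm 1 with $E_i=\beta I$ converges to an equilibrium on all of them, from every starting point, if and only if $\rho\le\rho_*$, where*
$$
\rho_*=\begin{cases}
1,&\beta\le\frac13,\\[4pt]
\dfrac{(1+(1-\beta)\kappa)^2}{1+(1+\beta)\kappa},&\beta>\frac13\ \text{ and }\ (1-\beta^2)\kappa\le3\beta-1,\\[10pt]
\dfrac{8\beta(1-\beta)}{(1+\beta)^2},&\text{otherwise.}
\end{cases}
$$
*If $\rho<\rho_*$, convergence also holds for design (2) with $\delta^2=\beta$.*

*Proof.* See §A.7.

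### 2.4 Benefits of the analysis

- *Refining module.* Refiners may drift forever in Theorem 4(a), and they need not be nonexpansive. In Regime I, the exact condition is $\sigma\ge\gamma\rho(q-1)$. Strong convexity of $f$ thus compensates for expansive refiners, and contractive refiners compensate for nonconvex $f$.

- *Extrapolation module.* Every $\beta\le1$ is allowed for a suitable $\rho$. For $\beta=1$ and $\sigma=0$, nonexpansive refiners require $\rho\le1/(1+2\kappa)$. For larger $\rho$, the exact condition is
$$q^2<\frac{4\rho\kappa-(1-\rho)^2}{4\rho^2\kappa(1+\kappa)} .$$
So $\rho$ is absent from the guarantee in [1] only because (1) is assumed. The CT experiment in [1] uses $\rho=0.5$ and $\kappa\ge167$, far outside the worst-case region for nonexpansive refiners at $\beta\approx1$. Its observed convergence therefore relies on properties of the problem and the trained networks beyond convexity and nonexpansiveness.

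- *MBIR module.* The majorizers need not be fixed or diagonal. This restriction can also be deleted from the original theorem. Under the assumptions of [1], including (1), the increments vanish by the proposition in [1, §2.4.3]. Lemma A.1 then gives both conclusions for arbitrary bounded majorizers and nonconvex $F$.

## 3 Parameter selection for fast MBIR

By (3), the equilibria depend on $\gamma$ and $\rho$ only through $\mu=\gamma\rho$. We can therefore fix $\mu$ and choose the factors for speed. We measure accuracy by the length of one exact MBIR step,
$$\operatorname{res}(x)=\Big\|x-\operatorname*{argmin}_{u\in\mathcal X}\big\{f(u)+\tfrac\mu2\|u-\mathcal R(x)\|^2\big\}\Big\|,$$
which vanishes exactly on $\mathcal Z(\mathcal R)$ when $f$ is convex. Given $p\in\mathcal Z(\mathcal R)$ and $x_0\in\mathcal X$, put
$$\Phi(x)=f(x)-f(p)+\mu\langle p-\mathcal R(p),x-p\rangle,\qquad B_0=\|x_0-p\|^2+\Phi(x_0)/\mu .$$
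For convex $f$, (3) gives $\Phi\ge0$ on $\mathcal X$.

**Theorem 7 (Acceleration).** *Let $f$ be convex, let $\mathcal R_i=\mathcal R$ be $q$-Lipschitz with $q\le1$, and let $p\in\mathcal Z(\mathcal R)$. Let $M_i=\gamma I+H$ satisfy Assumption 2 with $\sigma=0$ and $\|H\|\le L$, where $L\ge4\mu$. Choose*
$$\rho=\sqrt{\mu/L},\qquad\gamma=\sqrt{\mu L},\qquad E_i=(1-\rho)I .$$
*Then $\{x_i\}$ converges to an equilibrium, and*
$$\sum_{i\ge0}\operatorname{res}(x_i)^2\le7\sqrt{L/\mu}\;B_0,\qquad \|x_i-p\|^2\le2B_0\Big(1+\tfrac{1-q^2}{5}\sqrt{\mu/L}\Big)^{-i}. \tag{5}$$
*Conversely, let $H=LI$, and let $(\gamma,\rho,\beta)$ with $\gamma\rho=\mu$ be any choice that is stable for $\sigma=0$, $q=1$, and $h_+=L$. On one problem in $\mathbb R^2$, the iterates with $E_i=\beta I$ satisfy $\sum_i\operatorname{res}(x_i)^2\ge\frac12\sqrt{L/\mu}\,B_0$. If $\beta=0$, the sum is at least $\frac12(L/\mu)B_0$.*

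*Proof.* See §A.8.

## 4 Conclusions

The trajectory condition in the convergence theorem of Momentum-Net can be replaced by explicit inequalities between its parameters. These inequalities are necessary and sufficient for convex data-fits with nonexpansive refiners, and throughout Regimes I and II. Inside the stable region, momentum reduces the dependence on $L/\mu$ to its square root.

One range is left open. If $b<a$, $a>a_*$, $h_-<h_+$, and $(1-\beta)h_+>\gamma(1-\rho)$, we do not determine the exact threshold. There, Theorem 4 applied with a smaller $\sigma$ gives only a sufficient condition. The necessity results concern constant parameters and the worst case over a class, so a particular trained network may converge outside the stable region.

# Appendices

We use two standard existence results [20, Cor. 2.2.5 and Thm. 2.3.3]. A variational inequality with a continuous operator on a nonempty compact convex set has a solution. If the operator is also strongly monotone, the solution exists and is unique on any nonempty closed convex set.

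Below, $d_i=x_i-x_{i-1}$, and $C$ denotes constants independent of $i$.

## A.1 Reformulation of the iteration

The optimality condition of the MBIR module is
$$M_i(x_{i+1}-\acute x_i)+\nabla F(\acute x_i;z_{i+1})+n_{i+1}=0,\qquad n_{i+1}\in N_{\mathcal X}(x_{i+1}). \tag{A.1}$$

**Lemma A.1 (Limit points).** *Let $\nabla f$ be continuous and $\mathcal X$ closed and convex. Suppose that, along some sequence of indices $i$, the matrices $M_i,E_i$ are bounded, $x_{i-1},x_i,x_{i+1}\to\bar x$, and $\mathcal R_i(x_i)\to\bar{\mathcal R}(\bar x)$. Then $\bar x\in\mathcal Z(\bar{\mathcal R})$.*

*Proof.* Along these indices, $\acute x_i\to\bar x$ and the first term of (A.1) tends to zero. The gradient tends to $\nabla f(\bar x)+\gamma\rho(\bar x-\bar{\mathcal R}(\bar x))$. Since $N_{\mathcal X}$ has a closed graph, (3) follows. ∎

Put $\tilde f=f-\frac\sigma2\|\cdot\|^2$. By Assumptions 1–2, both $\tilde f$ and $\frac12\|\cdot\|_{H_i}^2-\tilde f$ are convex, so $\nabla\tilde f$ is $h_+$-Lipschitz. Substituting $z_{i+1}$ into (A.1) gives
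$$H_i(x_{i+1}-\acute x_i)+gd_{i+1}+\nabla\tilde f(\acute x_i)+ax_i-\gamma\rho\mathcal R_i(x_i)+n_{i+1}=0. \tag{A.2}$$
We compare (A.2) with the constant-coefficient recursion
$$H(d_{i+1}-\beta d_i)+gd_{i+1}+\nabla\tilde f(x_i+\beta d_i)+ax_i-\gamma\rho\mathcal R(x_i)+n_{i+1}=e_i. \tag{A.3}$$
In (A.3), we always assume that $x_i\in\mathcal X$, $n_i\in N_{\mathcal X}(x_i)$, $\mathcal R$ is $q$-Lipschitz, $H$ has spectrum in $[h_-,h_+]$, and $\frac12\|\cdot\|_H^2-\tilde f$ is convex. The vector $e_i$ is an error term.

## A.2 An inequality for the data-fit gradient

**Lemma A.2.** *Let $H\succeq0$. Let $\varphi$ be differentiable, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$, and let $\varphi$ and $\frac12\|\cdot\|_H^2-\varphi$ be convex. Let $T\ge1$, $\beta\in[0,1]$, and $v\in[0,1)$ satisfy*
$$T(1-\beta)\le2(1-v). \tag{A.4}$$
*For any sequence $\{u_i\}$, put*
$$d_i=u_i-u_{i-1},\qquad \acute u_i=u_i+\beta d_i,\qquad s_i=\beta(d_{i+1}-d_i)+\tfrac vTu_i .$$
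*Then $\nabla\varphi(\acute u_i)=H\xi_i$ for some $\xi_i$, and $\psi_i=\varphi(\acute u_i)-\frac12\|\xi_i\|_H^2\ge0$. With $\zeta_i=\xi_i+s_i$, there are $\alpha,\lambda\ge0$, depending only on $(T,\beta,v)$, such that*
$$
\begin{aligned}
\langle H\xi_i,u_i+\beta Td_{i+1}\rangle+\tfrac T2\|s_i\|_H^2\ \ge\ &\alpha(\psi_i-\psi_{i-1})+\tfrac T2\big(\|\zeta_i\|_H^2-\|\zeta_{i-1}\|_H^2\big)\\
&+\lambda\|\xi_i\|_H^2+\tfrac T2\big\|\zeta_{i-1}-\tfrac\alpha T\xi_i\big\|_H^2 .
\end{aligned}\tag{A.5}
$$
*If $v=0$, $T>1$, and (A.4) is strict, then $\lambda>0$.*

*Proof. Step 1: interpolation.* Let $\varphi_u(u')=\varphi(u')-\varphi(u)-\langle\nabla\varphi(u),u'-u\rangle$. For every $t\in\mathbb R^N$,
$$0\le\varphi_u(u'-t)\le\varphi_u(u')-\langle\nabla\varphi(u')-\nabla\varphi(u),t\rangle+\tfrac12\|t\|_H^2 .$$
Taking $u=0$ and $t\in\ker H$ shows that all gradients lie in the range of $H$. Write $\nabla\varphi(u)=H\xi$ and $\nabla\varphi(u')=H\xi'$. Taking $t=\xi'-\xi$ gives $\varphi_u(u')\ge\frac12\|\xi'-\xi\|_H^2$.

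Apply this to the pairs $(0,\acute u_i)$, $(\acute u_i,0)$, and $(\acute u_i,\acute u_{i-1})$. We obtain $\psi_i\ge0$ and
$$\langle H\xi_i,\acute u_i\rangle\ge\|\xi_i\|_H^2,\qquad \langle H\xi_i,\acute u_i-\acute u_{i-1}\rangle\ge\psi_i-\psi_{i-1}+\langle\xi_i,\xi_i-\xi_{i-1}\rangle_H. \tag{A.6}$$

*Step 2: constants.* Define
$$\alpha=\frac{\beta T(T-1+v)}{T+(1+\beta)v},\qquad k=T-\alpha,\qquad A=1-\frac{vk}T,\qquad \lambda=A-\frac{k^2}{2T}.$$
As a function of $\beta\in[-1,1]$, $\alpha$ is nondecreasing and at most $T$. By (A.4), $\beta\ge\beta_0:=1-2(1-v)/T\ge-1$. Hence $0\le k\le k_0$, where $k_0$ is the value at $\beta_0$:
$$k_0=\frac{T\,[(3-v)T-2(1-v)]}{\Pi},\qquad \Pi=T^2+2vT-2v(1-v)>0 .$$
Expanding both sides verifies the equality in
$$2T\lambda=2T-2vk-k^2\ \ge\ 2T-2vk_0-k_0^2=\frac{T^2(T-2+2v)^2(2T-1+v^2)}{\Pi^2}\ \ge\ 0 .$$
Thus $A\ge\lambda\ge0$. If $v=0$, $T>1$, and $\beta>\beta_0$, then $k<k_0$ and $\lambda>0$.

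*Step 3: decomposition.* We have
$$u_i+\beta Td_{i+1}=A\acute u_i+\alpha(\acute u_i-\acute u_{i-1})+Ts_i-\alpha s_{i-1}.$$
Indeed, the right side equals
$$\beta Td_{i+1}+\Big(A+v-\frac{\alpha v}T\Big)u_i+\Big(A\beta+\alpha-\beta T+\frac{\alpha v}T\Big)d_i,$$
and the two brackets equal $1$ and $0$ by the definitions of $A$ and $\alpha$.

Take the inner product with $H\xi_i$. Use (A.6) and the identity $2\langle\xi_i,s_i\rangle_H+\|s_i\|_H^2=\|\zeta_i\|_H^2-\|\xi_i\|_H^2$. The left side of (A.5) is then at least
$$\alpha(\psi_i-\psi_{i-1})+\tfrac T2\|\zeta_i\|_H^2+\big(A+\alpha-\tfrac T2\big)\|\xi_i\|_H^2-\alpha\langle\xi_i,\zeta_{i-1}\rangle_H .$$
This equals the right side of (A.5), because $A+\alpha-\frac T2-\frac{\alpha^2}{2T}=\lambda$. ∎

## A.3 Choice of the multipliers

**Lemma A.3.** *In Regimes I and II there exist $\tau\ge1$, $T\ge1$, $v\in[0,1)$, and $c\in(0,a]$ with the following properties. Condition (A.4) holds, the number $\theta=\tau-\beta T$ is nonnegative, $\theta v=0$, and for all $h\in[h_-,h_+]$,*
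$$
\begin{aligned}
C_0(h)&:=2ac-c^2-cv^2K(h)/\tau\ \ge\ b_*^2,\\
C_1(h)&:=(\tau-\tfrac12)D(h)-(1-v)K(h)-\tfrac\tau2\big(a+c(\tau-1)\big)-\tfrac\theta2(1-\beta)h\ \ge\ 0 .
\end{aligned}
$$
*In Regime I, $v=0$ and $c=a$. If $a<a_*$, then $C_1>0$. If $a=a_*$, then $\beta>0$, $\theta=0$, $\tau>1$, $T>1$, and (A.4) is strict.*

*Proof. Regime I.* Take $v=0$ and $c=a$. Then $C_0=a^2$ and
$$C_1=\tau D-\tfrac12S-\tfrac12a\tau^2-\tfrac\theta2(1-\beta)h .$$
We use the identities
$$2\beta D-(1-\beta)S=(3\beta-1)g-(1-\beta)^2h,\qquad gS-D^2=h\,[2\beta D-(1-\beta)S]. \tag{A.7}$$
Let $h_*$ attain $a_*$, and put $\tau_*=S(h_*)/D(h_*)\ge1$. There are three cases.

1. *$\beta<1/3$.* Take $\tau=1$ and $T=2/(1-\beta)$. Then $\theta(1-\beta)=1-3\beta>0$ and $C_1=(g-a)/2>0$.

2. *$\beta\ge1/3$ and $(1-\beta)\tau_*\le2\beta$.* Take $\tau=\tau_*$ and $T=\tau/\beta$. Then $C_1(h_*)=(a_*-a)\tau^2/2$. The slope of the affine function $C_1$ is $(1-\beta)\tau_*-(1+\beta)/2$. Multiplied by $2D(h_*)^2/S(h_*)^2$, this is the derivative of $D^2/S$ at $h_*$. By the optimality of $h_*$, we get $C_1(h)\ge C_1(h_*)$ on $[h_-,h_+]$.

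3. *$\beta\ge1/3$ and $(1-\beta)\tau_*>2\beta$.* Now that derivative is positive, so $h_*=h_-$. By (A.7), $(1-\beta)^2h>(3\beta-1)g$ on $[h_-,h_+]$. Take $\tau=2\beta/(1-\beta)$ and $T=\tau/\beta$. Since $\tau-1=(3\beta-1)/(1-\beta)$,
$$C_1=g(\tau-\tfrac12)-\tfrac12a\tau^2+\tfrac12(3\beta-1)h\ \ge\ g(\tau-\tfrac12)-\tfrac12a\tau^2+\tfrac12g(\tau-1)^2=\tfrac12(g-a)\tau^2>0 .$$

If $a=a_*$, then $D^2=aS<gS$ at $h_*$. By (A.7), $h_*>0$, $\beta>1/3$, and $(1-\beta)\tau_*<2\beta$. So case 2 applies, with all the stated strict inequalities.

*Regime II.* We first show $aS_+>D_+^2$. This is clear if $h_-=h_+$. Otherwise $(1-\beta)h_+\le g-a$, and the function
$$\frac{D^2-aS}h=\frac{g(g-a)}h+(1-\beta)^2h+\text{const}$$
decreases on $(0,h_+]$. It is negative at some point because $a>a_*$, so it is negative at $h_+$.

It follows that $K_+>0$, since otherwise $D_+^2/S_+=D_+>a$. Take
$$\tau=\frac{2(g+h_+)}{a+D_+}\ge1,\qquad T=\frac\tau\beta,\qquad c=\frac{D_+}\tau,\qquad v=\frac{aS_+-D_+^2}{K_+(a+D_+)}>0 .$$
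Using $g+h_+=D_++K_+$ and $S_+=D_++2K_+$, we find
$$2(1-v)K_+=\tau(D_+-a),\qquad a-c=\frac{vK_+}\tau,\qquad \frac v\tau=\frac{aS_+-D_+^2}{2(g+h_+)K_+},\qquad S_+^2-D_+^2=4(g+h_+)K_+ . \tag{A.8}$$
Thus $v<1$, $c<a$, and $2(1-v)=T(D_+-a)/h_+\ge T(1-\beta)$, which is (A.4).

The function $C_0$ is nonincreasing, and (A.8) gives
$$C_0(h_+)=a^2-(g+h_+)K_+(v/\tau)^2=b_*^2 .$$
The first identity in (A.8) and $c\tau=D_+$ give $C_1(h_+)=0$. This finishes the case $h_-=h_+$. In the other case, $D_+\le2g-a$, so
$$C_1(0)=\tfrac\tau2(2g-a-D_+)+\tfrac12(D_+-g)\ge0 .$$
Since $C_1$ is affine, it is nonnegative on $[0,h_+]$. ∎

## A.4 A Lyapunov function

Consider (A.3) with stable parameters, and fix $p\in\mathcal Z(\mathcal R)$. From now on, $K,D,C_0,C_1$ denote the matrices obtained by substituting $H$ for $h$. Define
$$u_i=x_i-p,\qquad w_i=u_i+\tau d_{i+1},\qquad r_i=\gamma\rho\,(\mathcal R(x_i)-\mathcal R(p)),$$
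$$n_*=\gamma\rho\mathcal R(p)-ap-\nabla\tilde f(p),\qquad \chi_i=-\langle n_*,u_i\rangle,\qquad \varphi(u)=\tilde f(p+u)-\tilde f(p)-\langle\nabla\tilde f(p),u\rangle .$$
By (3), $n_*\in N_{\mathcal X}(p)$, so $\chi_i\ge0$. Also $\|r_i\|\le b\|u_i\|$. In the notation of Lemma A.2, (A.3) becomes
$$(D+K)d_{i+1}-Kd_i+au_i-r_i+H\xi_i+n_{i+1}-n_*=e_i. \tag{A.9}$$
With the constants of Lemmas A.2 and A.3, put
$$\Gamma=D+(a-c)\tau I-\tfrac{(1-v)^2}\tau K,\qquad Q(u,d)=\tfrac1{2\tau}\|\tau d+(1-v)u\|_K^2+\tfrac12\|u\|_\Gamma^2,$$
$$V_i=Q(u_i,d_i)+(\tau-1)\chi_i+\theta\varphi(u_i)+\alpha\psi_{i-1}+\tfrac T2\|\zeta_{i-1}\|_H^2,$$
and $Y_i=\|u_{i-1}\|^2+\|u_i\|^2+\|u_{i+1}\|^2$.

**Lemma A.4.** *We have*
$$\tfrac g{4\tau}\|u_i\|^2\le V_i\le C(Y_{i-1}+\chi_i),\qquad V_{i+1}+\mathcal D_i\le V_i+\langle e_i,w_i\rangle, \tag{A.10}$$
*where $\mathcal D_i$ is the following sum of nonnegative terms:*
$$
\begin{aligned}
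\mathcal D_i={}&\frac{b_*^2-b^2}{2c}\|u_i\|^2+\frac1{2c}\|cw_i-r_i\|^2+\|d_{i+1}\|_{C_1}^2+\chi_{i+1}\\
&+(\tau-1)\langle n_{i+1},d_{i+1}\rangle+\lambda\|\xi_i\|_H^2+\tfrac T2\big\|\zeta_{i-1}-\tfrac\alpha T\xi_i\big\|_H^2 .
\end{aligned}
$$

*Proof.* From $C_1\succeq0$ we get $\tau D-(1-v)K\succeq D/2$. Hence $\tau\Gamma\succeq D/2\succeq(g/2)I$, which proves the lower bound on $V_i$. The upper bound follows from $\|\xi_i\|_H^2\le2\varphi(\acute u_i)\le\|\acute u_i\|_H^2$ and $\varphi(u)\le\frac12\|u\|_H^2$.

Now take the inner product of (A.9) with $w_i$. We treat its four parts separately.

*Constraint.* Since $w_i=u_{i+1}+(\tau-1)d_{i+1}$ and $\langle n_{i+1},u_{i+1}\rangle\ge0$,
$$\langle n_{i+1}-n_*,w_i\rangle\ge(\tau-1)(\chi_{i+1}-\chi_i)+\chi_{i+1}+(\tau-1)\langle n_{i+1},d_{i+1}\rangle .$$
The last inner product is nonnegative because $x_i\in\mathcal X$.

*Refiner.* Completing the square gives
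$$-\langle r_i,w_i\rangle\ge\tfrac1{2c}\|cw_i-r_i\|^2-\tfrac{b^2}{2c}\|u_i\|^2-\tfrac c2\|w_i\|^2 .$$

*Data-fit.* Split $w_i=(u_i+\beta Td_{i+1})+\theta d_{i+1}$, and apply (A.5) to the first part. For the second part, convexity and majorization of $\varphi$ give
$$
\begin{aligned}
\langle H\xi_i,d_{i+1}\rangle&\ge\varphi(u_{i+1})-\varphi(u_i)-\tfrac12\|d_{i+1}-\beta d_i\|_H^2\\
&\ge\varphi(u_{i+1})-\varphi(u_i)-\tfrac\beta2\|d_{i+1}-d_i\|_H^2-\tfrac{1-\beta}2\|d_{i+1}\|_H^2 .
\end{aligned}
$$
Because $\theta v=0$ and $\tau=\beta T+\theta$, the two second-difference losses combine as
$$\tfrac T2\|s_i\|_H^2+\tfrac{\theta\beta}2\|d_{i+1}-d_i\|_H^2=\tfrac\tau2\big\|d_{i+1}-d_i+\tfrac v\tau u_i\big\|_K^2 .$$

*Linear part.* The linear terms and the remaining losses satisfy the identity
$$
\begin{aligned}
&\langle(D+K)d_{i+1}-Kd_i+au_i,\,w_i\rangle-\tfrac c2\|w_i\|^2-\tfrac\tau2\big\|d_{i+1}-d_i+\tfrac v\tau u_i\big\|_K^2-\tfrac{\theta(1-\beta)}2\|d_{i+1}\|_H^2\\
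&\qquad=Q(u_{i+1},d_{i+1})-Q(u_i,d_i)+\tfrac1{2c}\|u_i\|_{C_0}^2+\|d_{i+1}\|_{C_1}^2 .
\end{aligned}
$$
To check it, diagonalize $H$ and substitute $u_{i+1}=u_i+d_{i+1}$. For an eigenvalue $h$, both sides have these coefficients:

| Monomial | Coefficient |
|---|---|
| $u_i^2$ | $a-c/2-v^2K/(2\tau)$ |
| $d_i^2$ | $-\tau K/2$ |
| $d_{i+1}^2$ | $\tau D+\tau K/2-c\tau^2/2-\theta(1-\beta)h/2$ |
| $u_id_i$ | $-(1-v)K$ |
| $u_id_{i+1}$ | $D+(1-v)K+(a-c)\tau$ |
| $d_id_{i+1}$ | $0$ |

Adding the four parts and using $C_0\succeq b_*^2I$ proves (A.10). ∎

## A.5 Proof of Proposition 3

**Lemma A.5.** *For stable parameters, every bounded two-sided sequence $\{x_i\}_{i\in\mathbb Z}$ that satisfies (A.3) with $e_i=0$ is constant.*

*Proof.* Replace $\mathcal X$ by its intersection with a closed ball containing the sequence. The normal cones can only grow, so (A.3) still holds. The new set is compact, so it has an equilibrium $p$.

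By (A.10), $\{V_i\}$ is bounded and nonincreasing, and $\sum_{i\in\mathbb Z}\mathcal D_i<\infty$. Hence every term of $\mathcal D_i$ tends to zero as $i\to-\infty$. All limits in this proof are taken in that direction.

We claim that $d_i\to0$. This is immediate if $b<b_*$, since then $u_i\to0$. It is also immediate if $a<a_*$, since then $C_1\succ0$.

The remaining case is $b=a=a_*$. Here $c=a$, $v=\theta=0$, $\tau>1$, $\beta>0$, and $\lambda>0$. The last two terms of $\mathcal D_i$ give $H\xi_i\to0$ and $H\zeta_i\to0$, so $H(d_{i+1}-d_i)\to0$. For each fixed $\ell\ge1$, it follows that
$$\ell Hd_{i+1}=H(x_{i+\ell}-x_i)+o(1).$$
The sequence is bounded and $\ell$ is arbitrary, so $Hd_i\to0$.

Since also $aw_i-r_i\to0$, equation (A.9) yields
$$(g-a\tau)d_{i+1}+n_{i+1}-n_*\to0 .$$
Moreover,
$$\langle n_{i+1}-n_*,d_{i+1}\rangle=\langle n_{i+1},d_{i+1}\rangle+\chi_{i+1}-\chi_i\to0 .$$
Therefore $(g-a\tau)\|d_{i+1}\|^2\to0$, which proves the claim if $g\ne a\tau$. If $g=a\tau$, then $C_1$ is $\frac12(\tau-1)gI$ plus a multiple of $H$. The claim then follows from $\|d_{i+1}\|_{C_1}\to0$ and $Hd_{i+1}\to0$.

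Let $p'$ be a limit point of $x_i$ as $i\to-\infty$. By Lemma A.1, it is an equilibrium. Form $V_i$ with $p'$ in place of $p$. By the upper bound in (A.10), $V_i\to0$ along a subsequence tending to $-\infty$. Since $V_i$ is nonnegative and nonincreasing, it vanishes identically. Thus $x_i=p'$ for all $i$. ∎

We now prove the proposition. Assumption 4 with $u=u'$ gives
$$\|\mathcal R_{i+1}(u)-\mathcal R_i(u)\|\le\epsilon_i(1+2\|u\|). \tag{A.11}$$
Consequently, $\|\mathcal R_i(u)-\mathcal R_i(u')\|\le q\|u-u'\|+o(1)$, uniformly on bounded sets. Since $\{\mathcal R_i(0)\}$ is bounded, the diagonal argument of the Arzelà–Ascoli theorem applies. Every subsequence of $\{\mathcal R_i\}$ has a further subsequence that converges locally uniformly to a $q$-Lipschitz map.

Suppose that $\|d_{i_j}\|\ge\varepsilon>0$ along some $i_j\to\infty$. After passing to a subsequence, we have $H_{i_j}\to H$, $\mathcal R_{i_j}\to\mathcal R$, and $x_{i_j+\ell}\to\bar x_\ell$ for every $\ell\in\mathbb Z$. By Assumption 2 and (A.11), $H_{i_j+\ell}$ and $\mathcal R_{i_j+\ell}$ have the same limits $H$ and $\mathcal R$. The spectral bounds and the majorization property pass to $H$.

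Let $j\to\infty$ in (A.2) at index $i_j+\ell$, using Assumption 3 and the closed graph of $N_{\mathcal X}$. Then $\{\bar x_\ell\}$ is a bounded two-sided solution of (A.3) with zero errors, and $\|\bar x_0-\bar x_{-1}\|\ge\varepsilon$. This contradicts Lemma A.5, so $d_i\to0$. Assumption 4 then gives $z_{i+1}-z_i\to0$. ∎

## A.6 Proof of Theorem 4

**(a)** The convergent subsequence of refiners was constructed in §A.5. The conclusion follows from Proposition 3 and Lemma A.1.

For (b) and (c), Assumption 4 shows that $\mathcal R$ is $q$-Lipschitz. Put $H=M-gI$. Comparing (A.2) with (A.3) and using the Lipschitz continuity of $\nabla\tilde f$, we see that the iterates satisfy (A.3) for $i\ge1$. For any fixed $p\in\mathcal Z(\mathcal R)$,
$$\|e_i\|\le C\eta_i(\|d_i\|+\|d_{i+1}\|)+C\epsilon_i'(1+\|u_i\|),\qquad \|w_i\|^2\le CY_i. \tag{A.12}$$

**(b)** Stability and $b=b_*$ place us in Regime I. Fix $p\in\mathcal Z(\mathcal R)$.

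If $a<a_*$, then $\mathcal D_i\ge2c_1\|d_{i+1}\|^2$ for some $c_1>0$. Put $U_i=V_i+c_1\|d_i\|^2$. Young's inequality and (A.12) give
$$\langle e_i,w_i\rangle\le c_1(\|d_i\|^2+\|d_{i+1}\|^2)+C(\eta_i^2+\epsilon_i')(1+Y_i).$$
If $a=a_*$, put $U_i=V_i$ and use $\langle e_i,w_i\rangle\le C(\eta_i+\epsilon_i')(1+Y_i)$. In both cases, (A.10) yields
$$U_{i+1}\le U_i+t_i(1+U_{i-1}+U_i+U_{i+1}),\qquad t_i\ge0,\quad \textstyle\sum_it_i<\infty .$$
Once $t_i<1$, the quantity $1+\max_{j\le i}U_j$ grows by at most the factor $(1+2t_i)/(1-t_i)$ per step. So $\{U_i\}$ is bounded. Its upward increments are then summable, and it converges. This holds for every $p\in\mathcal Z(\mathcal R)$.

In particular, $\{x_i\}$ is bounded. By (a), it has a limit point $p'\in\mathcal Z(\mathcal R)$. Form $U_i$ with $p'$. By Proposition 3 and the upper bound in (A.10), $U_i\to0$ along a subsequence, and hence along the whole sequence. The lower bound in (A.10) gives $x_i\to p'$.

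**(c)** The operator $\nabla\tilde f+aI-\gamma\rho\mathcal R$ in (3) is continuous and $(a-b)$-strongly monotone, with $b<b_*\le a$. So $\mathcal Z(\mathcal R)$ is a single point $p$.

We have $c\|w_i\|\le\|cw_i-r_i\|+b\|u_i\|$ and $u_{i+1}=u_i+(w_i-u_i)/\tau$. Therefore, for some $c_1>0$,
$$\mathcal D_i\ge2c_1(\|u_i\|^2+\|u_{i+1}\|^2+\chi_{i+1}).$$
Put $U_i=V_i+c_1\|u_{i-1}\|^2$. Then
$$U_{i+1}\le U_i-c_1(Y_i+\chi_{i+1})+\langle e_i,w_i\rangle .$$
By (A.12), $\langle e_i,w_i\rangle\le\frac12c_1Y_i+C(\epsilon_i')^2$ for large $i$. By (A.10), $U_{i+1}\le C(Y_i+\chi_{i+1})$. Hence there is $c_2>0$ such that
$$(1+c_2)U_{i+1}\le U_i+C(\epsilon_i')^2$$
for large $i$. Thus $U_i\to0$, and the decay is geometric if that of $\epsilon_i'$ is. ∎

## A.7 Proofs of Theorem 5 and Corollary 6

For $h\in[h_-,h_+]$ and $\omega\in(0,\pi)$, put $\Omega=e^{\mathrm j\omega}$, where $\mathrm j^2=-1$, and $s=2-2\cos\omega\in(0,4)$. With $K,D,S$ evaluated at $h$, define
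$$P=a+(g+h)(\Omega-1)-K(1-\Omega^{-1})=a-\tfrac12Ss+\mathrm jD\sin\omega .$$
Then $\operatorname{Im}P\neq0$ and
$$|P|^2=a^2-(aS-D^2)s+(g+h)Ks^2 .$$
Under the hypotheses of Theorem 5, at least one of the following cases occurs. In each, we can arrange $|P|\le b$.

- If $b>a$, take any $h$ and a small $s$.
- If $b=a>a_*$, take $h$ with $aS>D^2$ and a small $s$.
- In Regime II with $b\ge b_*$, take $h=h_+$ and $s=v/\tau\in(0,1)$. By (A.8), $|P|^2=b_*^2$. This also shows that the right side of (4) is positive.

Identify $\mathbb R^4$ with $\mathbb C^2$, and let $H=\operatorname{diag}(h_-,h_+)$. Choose a real unit vector $\mathbf e$ with $\|\mathbf e\|_H^2=h$. Set
$$\mathcal X=\mathbb C\,\mathbf e,\qquad f(x)=\tfrac\sigma2\|x\|^2,\qquad M_i=gI+H,\qquad \mathcal R(x)=\frac P{\gamma\rho}\,x .$$
The refiner is $q$-Lipschitz, and Assumptions 1–4 hold. On $\mathcal X$, condition (3) reads $(a-P)p=0$, so $\mathcal Z(\mathcal R)=\{0\}$.

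Projecting (A.2) onto $\mathcal X$ gives
$$(g+h)d_{i+1}-Kd_i+(a-P)x_i=0 .$$
By the definition of $P$, one characteristic root is $\Omega$. The other is $\Omega'=K/((g+h)\Omega)$, and $|\Omega'|<1$. Since $x_{-1}=x_0$,
$$x_i-\Omega'x_{i-1}=\Omega^i(1-\Omega')x_0 .$$
Hence $x_i-\Omega^i\hat x\to0$, where
$$\hat x=\frac{\Omega(1-\Omega')}{\Omega-\Omega'}\,x_0\ne0 .$$
Thus $\|x_i\|\to\|\hat x\|$ and $\|d_i\|\to|\Omega-1|\,\|\hat x\|>0$. This proves Theorem 5. ∎

For Corollary 6, take $\sigma=0$, $q=1$, and $[h_-,h_+]=[0,L]$. Then $a=b=\gamma\rho$, so the parameters are stable exactly when
$$\rho\le\frac{a_*}\gamma=\min_{0\le t\le\kappa}\frac{(1+(1-\beta)t)^2}{1+(1+\beta)t}.$$
The derivative of this quotient has the sign of $(1-\beta^2)t-(3\beta-1)$. Evaluating at the minimizer gives $\rho_*$. Sufficiency follows from Theorem 4(b), and necessity from Theorem 5. ∎

## A.8 Proof of Theorem 7

With $g=\gamma$, $a=\gamma\rho$, and $\beta=1-\rho$, we have
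$$D(h)^2-aS(h)=\gamma^2(1-\rho)+\gamma\rho^2h+\rho^2h^2>0 .$$
So the parameters are stable, and Theorem 4 gives convergence.

For the rates, we use the notation of §A.4 with $\tau=1/\rho=\sqrt{L/\mu}\ge2$. Write $\hat r_i=\mathcal R(x_i)-\mathcal R(p)$ and $\Phi_i=\Phi(x_i)=\varphi(u_i)+\chi_i$. We have $w_{-1}=u_0$ and $\tau(u_{i+1}-\acute u_i)=w_i-w_{i-1}$. Equation (A.9) becomes
$$\tfrac1\tau H(w_i-w_{i-1})+\mu(w_i-\hat r_i)+H\xi_i+n_{i+1}-n_*=0. \tag{A.13}$$
For $x\in\mathcal X$, convexity and majorization give
$$\langle H\xi_i+n_{i+1}-n_*,\,x_{i+1}-x\rangle\ge\Phi_{i+1}-\Phi(x)-\tfrac12\|u_{i+1}-\acute u_i\|_H^2 .$$
Add this inequality for $x=p$ and for $x=x_i$, with weights $1$ and $\tau-1$. Insert the result into the inner product of (A.13) with $w_i$, and use
$$\|w_i\|^2=\tau\|u_{i+1}\|^2-(\tau-1)\|u_i\|^2+\tau(\tau-1)\|d_{i+1}\|^2,\qquad \|\hat r_i\|\le q\|u_i\| .$$
For $W_i=(\tau-1)\Phi_i+\frac1{2\tau}\|w_{i-1}\|_H^2+\frac{\mu\tau}2\|u_i\|^2$, we obtain
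$$W_i-W_{i+1}\ge\Phi_{i+1}+\tfrac\mu2\Big[(1-q^2)\|u_i\|^2+\tau(\tau-1)\|d_{i+1}\|^2+\|w_i-\hat r_i\|^2\Big]. \tag{A.14}$$
Since $\|H\|\le\mu\tau^2$, we also have $W_0+\Phi_0\le\mu\tau B_0$.

*Residual bound.* We have $u_i-\hat r_i=(w_i-\hat r_i)-\tau d_{i+1}$. By the Cauchy–Schwarz inequality and $\tau\ge2$, the bracket in (A.14) is at least $\frac13\|u_i-\hat r_i\|^2$. Summing gives
$$\sum_{i\ge0}\Big(\frac{\Phi_i}\mu+\frac16\|u_i-\hat r_i\|^2\Big)\le\tau B_0 .$$
Let $J$ be the proximal mapping of $\Phi/\mu$ on $\mathcal X$. The minimizer in the definition of $\operatorname{res}(x_i)$ is $J(x_i-(u_i-\hat r_i))$. The map $J$ is nonexpansive. Strong convexity of the proximal problem and $\Phi\ge0$ give $\|x_i-J(x_i)\|^2\le\Phi_i/\mu$. Therefore
$$\operatorname{res}(x_i)^2\le\Big(\sqrt{\Phi_i/\mu}+\|u_i-\hat r_i\|\Big)^2\le7\Big(\frac{\Phi_i}\mu+\frac16\|u_i-\hat r_i\|^2\Big).$$
This proves the first bound in (5).

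*Linear rate.* For $\tau\ge2$,
$$\|w_i\|^2+\|u_{i+1}\|^2\le4\|u_i\|^2+2(\tau^2+1)\|d_{i+1}\|^2\le5\big(\|u_i\|^2+\tau(\tau-1)\|d_{i+1}\|^2\big).$$
Also, $W_{i+1}\le\tau\big[\Phi_{i+1}+\frac\mu2(\|w_i\|^2+\|u_{i+1}\|^2)\big]$. With (A.14), these give
$$(1-q^2)W_{i+1}\le5\tau(W_i-W_{i+1}).$$
Since $\|u_i\|^2\le2W_i/(\mu\tau)$, the second bound in (5) follows.

*Lower bound.* On $\mathcal X=\mathbb R^2$, take
$$f(x)=\tfrac L4\langle(1,1),x\rangle^2,\qquad \mathcal R=0,\qquad x_0=(1,-1).$$
Then $p=0$, $B_0=\|x_0\|^2$, and $\operatorname{res}(x)=\|x\|$. The iterates remain on the line through $x_0$, where $\nabla f=0$, and satisfy
$$(D_++K_+)d_{i+1}-K_+d_i+\mu x_i=0 .$$
We may assume $\sum_i\|x_i\|^2<\infty$. Taking the inner product with $x_i$ and summing over $i\ge0$ gives
$$\mu\sum_{i\ge0}\|x_i\|^2=\tfrac12D_+\|x_0\|^2+\tfrac12S_+\sum_{i\ge1}\|d_i\|^2\ \ge\ \tfrac12D_+B_0 .$$
Stability for $\sigma=0$ and $q=1$ requires $D_+^2\ge\mu S_+\ge\mu L$. If $\beta=0$, then $D_+\ge L$. These two inequalities give the two lower bounds. ∎
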